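# A Short Proof of the Regret Bounds for Online Gradient Methods Under Sub-Weibull Noise and the Polyak-Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives one short proof of the regret bounds of Kim, Madden, and Dall'Anese for the online gradient and proximal-gradient methods under the Polyak-Łojasiewicz (PL) condition. The proof has two steps. First, an inexact iterate of either method minimizes a tilted strongly convex model, which gives a recursion for the regret. Second, the recursion is averaged over an event. The whole sample space gives the bound in expectation, and the failure event gives the bound in high probability. No calculus of sub-Weibull random variables is needed. The high-probability constants originally stated are correct at all confidence levels exactly when the tail parameter satisfies $\theta\le e\log 2$ (gradient method) or $\theta\le 2e\log 2$ (proximal method). We recover them throughout these ranges, give counterexamples beyond them, and prove bounds valid for every $\theta>0$.

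## I. Introduction

This paper concerns first-order methods with inexact gradients for the time-varying problem

$$\min_{\mathbf x}\;F_t(\mathbf x):=f_t(\mathbf x)+g_t(\mathbf x),\qquad t=0,1,2,\dots, \tag{1}$$

where $f_t$ is smooth and $g_t$ is convex. Performance is measured by the instantaneous regret $r_t:=F_t(\mathbf x_t)-F_t^*$, where $\mathbf x_t$ is the current iterate and $F_t^*$ is the optimal value. Kim, Madden, and Dall'Anese [1] bounded $r_t$, in expectation and in high probability, for sub-Weibull gradient errors in two cases:

*c1)* $g_t\equiv0$ and each $f_t$ satisfies the PL inequality [1, Thm. 3.1];

*c2)* each $F_t$ satisfies the proximal-PL inequality [1, Thm. 4.1].

*Prior works.* The two cases have separate proofs in [1]. The first expands the gradient step, and the second compares the optimal values of an exact and a perturbed proximal subproblem. The tail bounds then rest on rules for powers, multiples, shifts, and sums of sub-Weibull variables [2]. They also require a passage from moments to tails, proved in [3] with an exponential series and Stirling's formula. The same toolkit is used for strongly convex costs in [4].

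Linear convergence with exact gradients is proved in [5], and biased gradients in the smooth static case are treated in [6]. Stochastic proximal methods under the proximal-PL condition are analyzed in [7], [8] for static costs, with smaller step-sizes. Time-varying costs with unbiased errors are studied in [9]. We know of no other proof of the two theorems of [1].

The ingredients used here are classical. Our first step combines the argument of [5] with the three-point inequality for proximal steps [10]. Our second step is the mechanism behind the subadditivity of expected shortfall [11], [12], which Louart and Tan [13] have used for tail bounds on arbitrarily dependent sums. Our contribution is to show that these two ideas can replace all of the machinery above.

*Contributions.*

*(i)* One inequality gives the regret recursion in both *c1)* and *c2)*. In *c2)* it also gives a bound that does not involve the diameter of the domain.

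*(ii)* The bounds in expectation and in high probability are two instances of one estimate. The sum of the errors is handled by linearity of expectation alone.

*(iii)* We recover both expectation bounds of [1] in full. The high-probability statements of [1] cannot be proved verbatim, because they are false for large $\theta$. We prove them for exactly those $\theta$ for which they are true, and we prove corrected bounds for all $\theta$.

Section II fixes the setting. Section III contains the proof, and Section IV applies it to the proximal method. Section V examines the original constants, and Section VI concludes.

## II. Preliminaries

Vectors are written in boldface, $\|\cdot\|$ is the Euclidean norm, and $e$ is Euler's number. For a random variable $X$ and an event $A$ of positive probability, $\|X\|_k:=\mathbb E[|X|^k]^{1/k}$ and $\mathbb E[X\mid A]:=\mathbb E[X\mathbf 1_A]/\mathbb P[A]$. We use $0^0=1$.

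### A. Modeling and Definitions

The setting is that of [1]. Let $\mathcal D\subset\mathbb R^n$ be an open ball of diameter $D$.

**Assumption 1.** Each $f_t$ is differentiable on $\mathcal D$, with an $L$-Lipschitz gradient.

**Assumption 2.** Each $g_t:\mathcal D\to\mathbb R\cup\{+\infty\}$ is proper, convex, and lower semicontinuous.

**Assumption 3.** Each $F_t$ attains a finite minimum $F_t^*$ at a point of $\mathcal D$.

In *c1)*, $g_t$ is zero on all of $\mathbb R^n$. In *c2)*, we set $g_t=+\infty$ outside $\mathcal D$; Remark 3 covers other convex extensions. Assumption 1 has the standard consequence

$$|f_t(\mathbf y)-f_t(\mathbf x)-\langle\nabla f_t(\mathbf x),\mathbf y-\mathbf x\rangle|\le\tfrac L2\|\mathbf y-\mathbf x\|^2,\qquad \mathbf x,\mathbf y\in\mathcal D. \tag{2}$$

The variability of the problem is $\psi_t:=|F_t^*-F_{t-1}^*|+\sup_{\mathcal D}|F_t-F_{t-1}|$, where points at which both costs are infinite are ignored. Thus

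$$F_{t+1}(\mathbf x)-F_{t+1}^*\le F_t(\mathbf x)-F_t^*+\psi_{t+1},\qquad \mathbf x\in\mathcal D. \tag{3}$$

For $\mathbf x\in\mathcal D$ and $\mathbf y\in\mathbb R^n$, define the model

$$Q_t(\mathbf y;\mathbf x):=f_t(\mathbf x)+\langle\nabla f_t(\mathbf x),\mathbf y-\mathbf x\rangle+\tfrac L2\|\mathbf y-\mathbf x\|^2+g_t(\mathbf y). \tag{4}$$

**Definition 1 (PL and proximal-PL inequalities [5]).** Let $\mu>0$. The PL inequality requires $2\mu(f_t(\mathbf x)-F_t^*)\le\|\nabla f_t(\mathbf x)\|^2$ on $\mathcal D$. The proximal-PL inequality requires, wherever $F_t(\mathbf x)$ is finite,

$$2\mu\big(F_t(\mathbf x)-F_t^*\big)\le 2L\Big(F_t(\mathbf x)-\inf_{\mathbf y}Q_t(\mathbf y;\mathbf x)\Big).$$

The last right-hand side is the quantity $\mathcal A_{g_t}(\mathbf x,1/L)$ of [1], and it equals $\|\nabla f_t(\mathbf x)\|^2$ in *c1)*. With $\zeta:=1-\mu/L$, the hypothesis in both cases is therefore

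$$\inf_{\mathbf y}Q_t(\mathbf y;\mathbf x)-F_t^*\le\zeta\,\big(F_t(\mathbf x)-F_t^*\big). \tag{5}$$

We keep the conventions that are implicit in [1]. The iterates exist and lie in $\mathcal D$, where the costs are defined. The point $\mathbf x_0$ is deterministic, $r_0$ and the $\psi_t$ are finite, and $\mu\le L$.

We also use the textbook fact that a proper $L$-strongly convex function $G$ with minimizer $\mathbf z$ satisfies

$$G(\mathbf z)\le G(\mathbf y)-\tfrac L2\|\mathbf y-\mathbf z\|^2\qquad\text{for all }\mathbf y. \tag{6}$$

### B. Sub-Weibull random variables

**Definition 2 ([1], [3]).** For $\theta,K>0$, we write $X\sim\mathrm{subW}(\theta,K)$ if $\|X\|_k\le Kk^\theta$ for all real $k\ge1$.

For $p\ge1$ and $\delta\in(0,1)$, put

$$m_p=m_p(\theta,\delta):=\inf_{k\ge p}\big(k^\theta\delta^{-1/k}\big)^p. \tag{7}$$

We need just one property, and it concerns a single variable.

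**Lemma II.1.** If $X\sim\mathrm{subW}(\theta,K)$ and $\mathbb P[A]\ge\delta$, then $\mathbb E[|X|^p\mid A]\le m_pK^p$. Moreover,

$$m_p\le\Big(p+\frac e\theta\log\frac1\delta\Big)^{p\theta}. \tag{8}$$

*Proof.* For $k\ge p$, Jensen's inequality gives

$$\mathbb E[|X|^p\mid A]^{1/p}\le\mathbb E[|X|^k\mid A]^{1/k}\le\delta^{-1/k}\|X\|_k\le Kk^\theta\delta^{-1/k}.$$

For (8), let $s:=\theta^{-1}\log(1/\delta)$ and $k:=p+s$. Since $e^u\le1+(e-1)u$ on $[0,1]$, we have $k^\theta\delta^{-1/k}=(ke^{s/k})^\theta\le(p+es)^\theta$. ∎

## III. Online Stochastic Gradient Descent

In case *c1)*, the inexact online gradient descent (OGD) with error $\mathbf e_t$ is

$$\mathbf x_{t+1}=\mathbf x_t-\tfrac1L\big(\nabla f_t(\mathbf x_t)+\mathbf e_t\big). \tag{9}$$

### A. Convergence in expectation and in high probability

**Assumption 4.** There are $\theta>0$ and $K_t>0$ such that $\|\mathbf e_t\|\sim\mathrm{subW}(\theta,K_t)$ for all $t$.

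The errors may be biased, and they may depend arbitrarily on one another and on the iterates.

**Theorem III.1 (Stochastic OGD).** In case *c1)*, under Assumptions 1, 3, and 4, the iterates (9) satisfy the following for every $t$.

1. In expectation,
$$\mathbb E[r_t]\le\zeta^tr_0+\sum_{\tau=1}^t\zeta^{t-\tau}\Big(\frac1{2L}\mathbb E[\|\mathbf e_{\tau-1}\|^2]+\psi_\tau\Big). \tag{10}$$

2. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$r_t\le\zeta^tr_0+\sum_{\tau=1}^t\zeta^{t-\tau}\Big(\frac{m_2}{2L}K_{\tau-1}^2+\psi_\tau\Big). \tag{11}$$

Inequality (10) is the first part of [1, Thm. 3.1]. To compare (11) with the second part, define

$$H_p:=\Big(\frac{2e}{p\theta}\log\frac2\delta\Big)^{p\theta},\qquad p\in\{1,2\}.$$

The factors in Theorems 3.1 and 4.1 of [1] are $H_2$ and $H_1$, respectively. The comparison depends only on the numerical condition

$$m_p\le p^{p\theta}H_p. \tag{12}$$

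**Corollary III.2 (The bound as stated in [1]).** Condition (12) holds whenever $p\theta\le e\log(4/\delta)$. In the setting of Theorem III.1, if (12) holds with $p=2$, then with probability at least $1-\delta$,

$$r_t\le H_2\bigg(\zeta^tr_0+\sum_{\tau=1}^t\zeta^{t-\tau}\Big(\frac{4^\theta}{2L}K_{\tau-1}^2+\psi_\tau\Big)\bigg). \tag{13}$$

In particular, this is true for every $\delta\in(0,1)$ when $\theta\le e\log2\approx1.88$.

Section V shows that the threshold $e\log 2$ cannot be raised.

**Remark 1 (Dependence on $\delta$).** Applying Markov's inequality to (10) costs a factor $1/\delta$, as noted in [1, Remark 3]. The proof below instead uses the fact that (10) remains true after conditioning on any event. This costs only a power of $\log(1/\delta)$, and only on the noise terms.

### B. Proofs

*Proof of Theorem III.1.*

*Step 1: the recursion.* Write $Q:=Q_t(\,\cdot\,;\mathbf x_t)$. By (2), $F_t\le Q$ on $\mathcal D$. The iterate $\mathbf x_{t+1}$ minimizes the $L$-strongly convex function $Q+\langle\mathbf e_t,\cdot\rangle$. Hence (6) gives, for every $\mathbf y$,

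$$F_t(\mathbf x_{t+1})\le Q(\mathbf x_{t+1})\le Q(\mathbf y)+\Big[\langle\mathbf e_t,\mathbf y-\mathbf x_{t+1}\rangle-\tfrac L2\|\mathbf y-\mathbf x_{t+1}\|^2\Big]. \tag{14}$$

The bracket is at most $\|\mathbf e_t\|^2/(2L)$. Taking the infimum over $\mathbf y$ and using (5) and (3), we obtain

$$r_{t+1}\le\zeta r_t+a\|\mathbf e_t\|^p+\psi_{t+1}, \tag{15}$$

with $(p,a)=(2,\frac1{2L})$.

*Step 2: averaging over an event.* Iterate (15) and average over any event $A$ of positive probability:

$$\mathbb E[r_t\mid A]\le\zeta^tr_0+\sum_{\tau=1}^t\zeta^{t-\tau}\Big(a\,\mathbb E[\|\mathbf e_{\tau-1}\|^p\mid A]+\psi_\tau\Big). \tag{16}$$

Taking $A$ to be the whole sample space gives (10).

Now let $b:=\zeta^tr_0+\sum_{\tau=1}^t\zeta^{t-\tau}(a\,m_pK_{\tau-1}^p+\psi_\tau)$ and take $A:=\{r_t>b\}$. If $\mathbb P[A]\ge\delta$, then (16) and Lemma II.1 give

$$b<\mathbb E[r_t\mid A]\le b,$$

which is impossible. Hence $\mathbb P[A]<\delta$, which proves (11). ∎

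*Proof of Corollary III.2.* The inequality $p\theta\le e\log(4/\delta)$ rearranges to $p+\frac e\theta\log\frac1\delta\le\frac{2e}\theta\log\frac2\delta$, so (8) gives (12). Since $m_p\ge p^{p\theta}$ by (7), condition (12) also forces $H_p\ge1$. Each term of (11) is therefore at most the corresponding term of (13). ∎

## IV. Stochastic Proximal-Gradient Method

In case *c2)*, the online proximal-gradient method (OPGM) is

$$\mathbf x_{t+1}=\mathrm{prox}_{\frac1Lg_t}\Big(\mathbf x_t-\tfrac1L\big(\nabla f_t(\mathbf x_t)+\mathbf e_t\big)\Big), \tag{17}$$

where $\mathrm{prox}_{\frac1Lg}(\mathbf z)$ is the minimizer of $g+\frac L2\|\cdot-\mathbf z\|^2$.

**Theorem IV.1 (Stochastic OPGM).** In case *c2)*, let Assumptions 1–4 hold, and let $(p,a)$ be either $(1,D)$ or $(2,\frac1{2L})$. The iterates (17) satisfy the following for every $t$.

1. In expectation,
$$\mathbb E[r_t]\le\zeta^tr_0+\sum_{\tau=1}^t\zeta^{t-\tau}\big(a\,\mathbb E[\|\mathbf e_{\tau-1}\|^p]+\psi_\tau\big). \tag{18}$$

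2. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$r_t\le\zeta^tr_0+\sum_{\tau=1}^t\zeta^{t-\tau}\big(a\,m_pK_{\tau-1}^p+\psi_\tau\big). \tag{19}$$

*Proof.* The iterate (17) again minimizes $Q+\langle\mathbf e_t,\cdot\rangle$, so Step 1 applies unchanged. Only points $\mathbf y\in\mathcal D$ contribute to $\inf Q$, and for these the bracket in (14) is also at most $D\|\mathbf e_t\|$. Thus (15) holds for both pairs $(p,a)$, and Step 2 finishes the proof. ∎

The first part of [1, Thm. 4.1] is (18) with the weaker pair $(1,2D)$. Its second part is the bound

$$r_t\le H_1\bigg(\zeta^tr_0+\sum_{\tau=1}^t\zeta^{t-\tau}\big(2DK_{\tau-1}+\psi_\tau\big)\bigg). \tag{20}$$

As in Corollary III.2, (19) implies (20) term by term whenever (12) holds with $p=1$. This covers every $\delta\in(0,1)$ when $\theta\le2e\log2\approx3.77$.

**Remark 2 (No loss from the nonsmooth term).** With $(p,a)=(2,\frac1{2L})$, the OPGM obeys exactly the bounds of the OGD. They are quadratic in the error and do not involve $D$, and their proof is equally valid for $\mathcal D=\mathbb R^n$.

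**Remark 3 (Regularizers defined beyond $\mathcal D$).** One may also read [1] as allowing a convex $g_t$ that is finite outside $\mathcal D$, with the infimum in (5) taken over $\mathbb R^n$. The quadratic form of (15) is unaffected. The linear form then holds with the constant $a=2D$ of [1], so the bounds of [1] follow as before.

Indeed, if $\|\mathbf e_t\|\le4LD$, then $\|\mathbf e_t\|^2/(2L)\le2D\|\mathbf e_t\|$. Otherwise, let $\mathbf y\in\mathcal D$ in (14) be a minimizer of $F_t$. By (2), $Q(\mathbf y)\le F_t^*+LD^2$, and so $F_t(\mathbf x_{t+1})-F_t^*\le LD^2+D\|\mathbf e_t\|\le2D\|\mathbf e_t\|$. Now apply (3) and $\zeta r_t\ge0$.

## V. Illustrative Examples

In [1], the bounds (13) and (20) are asserted for all $\theta>0$ and $\delta\in(0,1)$. The first two examples show why a restriction is needed. Nothing in this section is used in the proofs above.

**Example 1 (The thresholds on $\theta$ are exact).** Let $p\in\{1,2\}$ and $p\theta>e\log4$. Then $H_p<1$ for $\delta$ close enough to $1$. For instance, $\theta=4$ and $\delta=\frac12$ give $H_2\approx0.62$. Fix such a $\delta$ and any $t\ge1$, and choose $\mu\in(0,1)$ with $(1-\mu)^t>H_p$.

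On the ball of radius $2$ about the origin of $\mathbb R^2$, take the static cost $f(u,v)=\frac12(\mu u^2+v^2)$, with $g=0$ and $L=1$. It satisfies the PL inequality with constant $\mu$. The exact gradient step $(u,v)\mapsto(\zeta u,0)$ maps the ball into itself, so the example belongs to both *c1)* and *c2)*.

Take $\mathbf x_0=(1,0)$ and zero errors, so that Assumption 4 holds with $K_\tau=K$ for any $K>0$. Then

$$r_t=\zeta^{2t}r_0>H_p\,\zeta^tr_0 .$$

As $K\to0$, the right-hand side of (13) (for $p=2$) or of (20) (for $p=1$) tends to $H_p\zeta^tr_0$. For small $K$, the stated bound thus fails with probability one.

Consequently, Theorem 3.1 of [1] is true as stated if and only if $\theta\le e\log2$. Theorem 4.1 of [1] is true as stated if and only if $\theta\le2e\log2$.

**Example 2 (Condition (12) loses no valid case of the original argument).** The proofs in [1] end by invoking [1, Lemma 2.4], which asserts that $\mathbb P[|X|>H_p]\le\delta$ for every $X\sim\mathrm{subW}(p\theta,1)$. We show that this assertion is false at every pair $(\theta,\delta)$ at which (12) fails.

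At such a pair, $p\theta>\log(1/\delta)$ by Corollary III.2. Also $H_p<1/\delta$, because $k=p$ in (7) gives $m_p\le p^{p\theta}/\delta$. Choose $M$ with $\max\{1,H_p\}<M<1/\delta$. Let $X=M$ with probability $1/M$, and $X=0$ otherwise. For all $k\ge1$,

$$\log\|X\|_k=(1-1/k)\log M\le p\theta\log k .$$

Hence $X\sim\mathrm{subW}(p\theta,1)$, yet $\mathbb P[X>H_p]=1/M>\delta$.

Above the thresholds on $\theta$, there are individual values of $\delta$ at which (12) fails although $H_p\ge1$. We do not decide whether (13) and (20) hold at those values. The bounds (11) and (19) hold there, as they do everywhere.

**Example 3 (The almost sure corollary).** Separately from its two theorems, [1, Cor. 3.2] states that $\limsup_tr_t\le\frac1{2\mu}\sup_t\mathbb E[\|\mathbf e_t\|^2]+\frac L\mu\sup_t\psi_t$ almost surely. We do not recover this statement, because it is false. Take $f(x)=x^2/2$ on $(-2,2)$, with $L=\mu=1$ and independent errors uniform on $\{-1,0,1\}$. Then $r_{t+1}=\|\mathbf e_t\|^2/2$. So $\limsup_tr_t=\frac12$ almost surely, while the stated bound is $\frac13$.

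## VI. Conclusions

The regret bounds for the inexact online gradient and proximal-gradient methods follow from the model inequality (14) and the averaged recursion (16). The argument needs no comparison of optimal values of subproblems, no closure properties of sub-Weibull variables, and no equivalence between moments and tails. It recovers the two theorems of [1] for every tail parameter for which they hold, and it gives valid replacements for the others. It also shows that the proximal method has the same guarantees as the gradient method.
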